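# Exactly sampling nested Archimedean copulas without their frailties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single exact sampling algorithm is given for all nested Archimedean copulas whose generators are completely monotone and satisfy the sufficient nesting condition. First, a stochastic representation is derived in which no frailty has to be drawn. Second, it is turned into an algorithm that only evaluates the generators and their inverses at real arguments. In the unit-cost model of exact real arithmetic, its expected run time in dimension $d$ is $\mathcal O(d\log d)$. The constant is absolute, so it depends neither on the generators nor on the shape or depth of the nesting. Third, it is shown that the classical approach through frailties cannot reach this generality. For non-integer $\alpha>0$, no algorithm samples $F^{*\alpha}$ for all infinitely divisible $F$ on $(0,\infty)$ with a worst-case total variation error below one, even if it may sample $F$ and evaluate its Laplace-Stieltjes transform and the inverse of this transform exactly.

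**Keywords**

Nested Archimedean copulas, exact sampling, Laplace-Stieltjes transforms, Poisson cluster processes, convolution powers.

**AMS subject classifications**

Primary 65C10; secondary 60E07, 60G55, 62H05.

## 1 Introduction

A nested Archimedean copula is specified by a tree and one generator per internal node. The algorithms of Marshall and Olkin (1988) and McNeil (2008) need more than this specification. At every node they draw a latent variable, the *frailty*, whose distribution is known only through its Laplace-Stieltjes transform. Below the root, this distribution also depends on the frailty drawn one level higher.

The resulting sampling problems have been solved family by family. Hofert (2009) treats the families of Ali-Mikhail-Haq, Frank, and Joe, tilted generators, and seven mixed nestings. The run times depend on the parameters, and for Joe's family the expected run time is infinite. Devroye (2009) gives a uniformly fast method for exponentially-tilted Stable distributions, which covers Clayton's family. Hering et al. (2010) build nested copulas from subordinators, and Chi (2012) samples a wide class of infinitely divisible distributions with explicit Lévy densities. For an arbitrary infinitely divisible distribution with transform $\psi$, Hofert (2009, Section 3.3) points out that a method for sampling the distribution with transform $\psi^{\alpha}$ is lacking, even when the case $\alpha=1$ is easy.

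Two methods do not depend on the family. Numerical Laplace inversion, see Hofert (2008) and Ridout (2009), is approximate. The conditional distribution method requires the mixed derivatives of Hofert and Pham (2013) and, in general, numerical root finding. Yang and Li (2026) automate it. For every coordinate, their sampler calls a density routine whose worst-case bound is $\mathcal O(d^3)$ already for trees of fixed depth.

We ask whether the generators alone suffice for fast and exact sampling. Theorem 3.11 shows that they do for completely monotone generators under the sufficient nesting condition, which is the whole class covered by the algorithm of McNeil (2008). One algorithm samples every such copula exactly, in an expected number of $\mathcal O(d\log d)$ real operations and evaluations of generators or their inverses. The constant is absolute. Since the output has $d$ components, the bound is optimal up to the logarithm. Theorem 3.13 shows that the frailties themselves cannot be sampled in this generality, and that the method for $\psi^\alpha$ sought by Hofert (2009) does not exist as a black-box algorithm.

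Several ingredients are known. The cluster structure of Poisson processes directed by subordinators appears in Pitman (1997), James et al. (2009), and Foucart et al. (2019). James et al. (2025) use it to sample hierarchical count models with exposures fixed in advance. The passing of the lowest point from one level to the next is familiar from the lookdown construction of Donnelly and Kurtz (1999). We also use the heavy paths of Sleator and Tarjan (1983) and the idea of Devroye (1991) of sampling discrete distributions exactly through finite differences. What is new is an adaptive exploration of the cluster processes that yields the copula in $\mathcal O(\log d)$ expected sweeps through the tree, together with an implementation whose cost is uniform in the generators.

Section 2 fixes the setting. Sections 3.1 to 3.3 develop and analyze the algorithm, and Section 3.4 contains the impossibility result. Examples are given in Section 4, and Section 5 concludes.

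## 2 Nested Archimedean copulas and the model of computation

Let $\Psi_\infty$ be the set of completely monotone generators, i.e. of Laplace-Stieltjes transforms $\psi=\mathcal{LS}[F]$ of distributions $F$ on $(0,\infty)$. Consider a tree with root $o$ and $d\ge2$ leaves in which every internal node $v$ has at least two children and a generator $\psi_v\in\Psi_\infty$. For $\mathbf u\in(0,1]^d$, put $C_\ell(\mathbf u)=u_\ell$ for a leaf $\ell$ and

$$C_v(\mathbf u)=\psi_v\Big(\sum_{w\text{ child of }v}\psi_v^{-1}(C_w(\mathbf u))\Big).\tag{1}$$

Throughout, we assume the *sufficient nesting condition*: for every internal node $w$ with parent $v$, the function $g_w:=\psi_v^{-1}\circ\psi_w$ has a completely monotone derivative. Then $C:=C_o$ is a copula, and it is classically sampled as follows.

**Algorithm 2.1 (Marshall and Olkin (1988), McNeil (2008))**

(1) Sample $V_o\sim\mathcal{LS}^{-1}[\psi_o]$.

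(2) Going down the tree, sample $V_w\sim\mathcal{LS}^{-1}[\exp(-V_vg_w)]$ for every internal node $w$ with parent $v$.

(3) For every leaf $\ell$ with parent $v$, return $U_\ell=\psi_v(E_\ell/V_v)$, where the $E_\ell$ are i.i.d. $\mathrm{Exp}(1)$.

We use the customary model of random variate generation, see Devroye (1986), in which real numbers are stored exactly. An *operation* is an arithmetic operation, a comparison, a memory access, an evaluation of $\exp$ or $\log$, a draw from $U(0,1)$, or an evaluation of some $\psi_v$ or $\psi_v^{-1}$ at a real argument. All constants in $\mathcal O(\cdot)$ are absolute.

A node with more than two children can be replaced by a binary tree whose internal nodes all carry its generator. This changes neither (1) nor the nesting condition, so we assume that the tree is binary. The child of $v$ with more leaves is the *heavy* child $v^+$, and the other is the *light* child $v^-$, with ties broken arbitrarily. Following heavy children from a node $w$ gives the *heavy path* from $w$, which ends in a leaf $\ell(w)$. Every path from the root to a leaf contains at most $\log_2d$ light children. This preparation takes $\mathcal O(d)$ operations.

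## 3 Sampling without frailties

### 3.1 Clusters in place of frailties

For the root, put $g_o:=1-\psi_o$. Fix an internal node $v$ and write $g=g_v$. By Bernstein's Theorem, there is a measure $\mu$ on $[0,\infty)$ such that, for $t>0$ and $k\in\mathbb N$,

$$\begin{aligned}g(t)&=t\mu(\{0\})+\int_{(0,\infty)}\frac{1-e^{-tx}}{x}\,\mu(dx),\\ \phi_k(t)&:=(-1)^{k-1}g^{(k)}(t)=\int x^{k-1}e^{-tx}\,\mu(dx).\end{aligned}\tag{2}$$

The *cluster transform* of a locally finite set $\Lambda\subset(0,g(\infty))$, called the *input*, is defined as follows. Independently, each $y\in\Lambda$ founds a *cluster* with first point $s=g^{-1}(y)$. The cluster receives a rate with distribution $e^{-sx}\mu(dx)/g'(s)$, and its further points form a Poisson process of this rate on $(s,\infty)$. The transform $\Pi$ is the union of the clusters. The *size* of a cluster at time $t$ is the number of its points in $(0,t]$.

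We have $\min\Pi=g^{-1}(\min\Lambda)$. Moreover, the transform is *causal*: $\Pi\cap(0,t]$ is a function of $\Lambda\cap(0,g(t)]$ and of independent auxiliary random variables.

We say that $\Pi$ is *directed by* a random $V\in(0,\infty)$ if there is a random sequence $p=(p_j)$ with $p_j\ge0$ and $\sum_jp_j\le1$ that has the following two properties. Given $(V,p)$, the process $\Pi$ is Poisson with rate $V$. Given $(V,p,\Pi)$, each point independently belongs to cluster $j$ with probability $p_j$, and forms a cluster of its own with probability $1-\sum_jp_j$.

The three lemmas of this section are versions of known facts. We include their short proofs.

**Lemma 3.1**

(1) If $v\neq o$ and $\Lambda$ is a Poisson process of rate $\lambda>0$, then $\Pi$ is directed by some $V\sim\mathcal{LS}^{-1}[\exp(-\lambda g)]$.

(2) If $v=o$ and $\Lambda$ is a single $U(0,1)$ point, then $\Pi$ is directed by some $V\sim\mathcal{LS}^{-1}[\psi_o]$.

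**Proof**

In Part (1), the pairs $(s,x)$ of first point and rate form a Poisson process with intensity $\lambda e^{-sx}\,ds\,\mu(dx)$. For $x>0$, this is the product of $\lambda\mu(dx)/x$ and $xe^{-sx}ds$. We may thus draw the positive rates $J_j$ first, as a Poisson process with intensity $\lambda\mu(dx)/x$. Given these, the first points are independent and $\mathrm{Exp}(J_j)$ distributed, so the clusters are independent Poisson processes on $(0,\infty)$ with rates $J_j$.

The clusters of rate zero are single points and form an independent Poisson process of rate $\lambda\mu(\{0\})$. Put $V=\lambda\mu(\{0\})+\sum_jJ_j$ and $p_j=J_j/V$. Campbell's formula and (2) give $\mathbb E[e^{-tV}]=e^{-\lambda g(t)}$. Since $g(0+)=0$ and $g(\infty)=\infty$, we have $V\in(0,\infty)$. Superposition proves the claim.

In Part (2), $\mu(dx)=x\,F(dx)$ with $F=\mathcal{LS}^{-1}[\psi_o]$, and the only pair $(s,x)$ has distribution $xe^{-sx}ds\,F(dx)$. Take $V=x$ and $p_1=1$. □

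For $0<t<t'$ and $k\in\mathbb N_0$, put $Z_0=g(t')-g(t)$ and $Z_k=\phi_k(t)$ for $k\ge1$. If $Z_k>0$, let $P_k(t,t')$ be the distribution with masses

$$\frac{(t'-t)^{i-k}}{(i-k)!}\,\frac{\phi_i(t')}{Z_k},\qquad i\ge\max\{k,1\}.\tag{3}$$

A cluster has *type* $(k,t)$, $k\ge1$, if its size at time $t$ is $k$, its rate has distribution $x^{k-1}e^{-tx}\mu(dx)/\phi_k(t)$, and it continues after $t$ as a Poisson process of this rate. In particular, a cluster with known first point $s$ has type $(1,s)$.

**Lemma 3.2**

Consider a cluster of type $(k,t)$ or, for $k=0$, a cluster founded by a uniform point of $(g(t),g(t')]$. Its size at time $t'$ has distribution $P_k(t,t')$. Given that this size is $i$, the cluster has type $(i,t')$, and its $i-k$ points in $(t,t']$ are i.i.d. uniform and independent of its rate and its later points.

**Proof**

For $k\ge1$, the joint distribution of the rate $x$ and the ordered points $s_1<\dots<s_{i-k}$ in $(t,t']$ is

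$$\frac{x^{k-1}e^{-tx}\mu(dx)}{Z_k}\,x^{i-k}e^{-(t'-t)x}\,d\mathbf s .$$

For $k=0$, it is

$$\frac{g'(s_1)}{Z_0}\,\frac{e^{-s_1x}\mu(dx)}{g'(s_1)}\,x^{i-1}e^{-(t'-s_1)x}\,d\mathbf s .$$

Both equal $x^{i-1}e^{-t'x}\mu(dx)\,d\mathbf s/Z_k$, which gives all assertions. □

The next lemma is a form of the time change theorem of Meyer (1971). It allows a node to distribute its points adaptively among its children.

**Lemma 3.3**

Let $\Pi$ be a Poisson process of rate $\lambda$ with respect to a filtration $(\mathcal F_t)$, and let $(\gamma_t)$ be a predictable process with values in a finite set of colors. Put $A_j(t)=\int_0^t\mathbb 1_{\{\gamma_s=j\}}ds$. Let $\Lambda_j$ consist of the points $A_j(s)$ with $s\in\Pi$ and $\gamma_s=j$, *extended* beyond $A_j(\infty)$ by an independent Poisson process of rate $\lambda$. Then the $\Lambda_j$ are independent Poisson processes of rate $\lambda$, jointly independent of $\mathcal F_0$.

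**Proof**

Take bounded measurable functions $f_j\ge0$ with bounded support. Put $h_s=f_{\gamma_s}(A_{\gamma_s}(s))$ and $I=\lambda\sum_j\int_0^\infty(1-e^{-f_j(y)})\,dy$. Since $h$ is predictable,

$$\exp\Big(-\sum_{s\in\Pi,\,s\le t}h_s+\lambda\int_0^t(1-e^{-h_s})\,ds\Big)$$

is a local martingale. It is bounded by $e^I$, so its limit has conditional mean one given $\mathcal F_0$. Further,

$$\int_0^\infty(1-e^{-h_s})\,ds=\sum_j\int_0^{A_j(\infty)}(1-e^{-f_j(y)})\,dy.$$

Integrating out the extensions therefore gives $\mathbb E[\exp(-\sum_j\sum_{y\in\Lambda_j}f_j(y))\mid\mathcal F_0]=e^{-I}$, which is the required Laplace functional. □

### 3.2 A stochastic representation with few rounds

Every internal node $v$ now carries the cluster transform $\Pi_v$ of its input with respect to $g_v$. A node other than the root builds its input by placing end to end the intervals, with their points, that it receives from its parent. Once $v$ is started, it has read $\Pi_v$ up to some time $T_v$ and, if $v\neq o$, has received input of total length $g_v(T_v)$.

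To *start a node $w$ with value $u$* means the following. Set $U_{\ell(w)}=u$ and declare all nodes of the heavy path from $w$ to be started. For each internal node $v$ on this path, set $T_v=\tau_v=\psi_v^{-1}(u)$ and $S_v=0$, and hand the interval $(0,\tau_v]$ with its only point $\tau_v$ to $v^+$. This is consistent with the cluster transform, because $g_{v^+}^{-1}(\tau_v)=\tau_{v^+}$ whenever $v^+$ is internal.

One number $u$ thus reveals the first point $\tau_v$ of $\Pi_v$ along a whole path. This point supplies the scale on which to search for a point for the light child. The variable $S_v$ records the length searched in vain.

**Algorithm 3.4 (Exploration in rounds)**

(1) Sample $u\sim U(0,1)$, give the root the input $\{1-u\}$, and start it with value $u$.

(2) While some node is not started, perform the following *round*.

(2.1) Visit the started internal nodes $v$ from the bottom up. A child $w$ of $v$ requests the length

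$$\delta_w=\begin{cases}0&\text{if $w$ is a started leaf,}\\ g_w(T_w')-g_w(T_w)&\text{if $w$ is started and internal,}\\ \max\{\tau_v,S_v\}&\text{if $w$ is not started.}\end{cases}$$

Put $T_v'=T_v+\delta_{v^+}+\delta_{v^-}$.

(2.2) Visit the same nodes $v$ from the top down. Count the points of $\Pi_v$ in $(T_v,T_v']$ and scatter the same number of fresh i.i.d. uniform points over this interval. Cut it into two pieces of the requested lengths, hand these with the scattered points to the children, and set $T_v=T_v'$. If $v^-$ is not started, there are two cases.

- If its piece is empty, add $\delta_{v^-}$ to $S_v$.
- Otherwise, let $y$ be the distance of the first point from the left end of the piece. Discard the part of the piece after this point, put $X_v=S_v+y$, and start $v^-$ with value $\psi_v(X_v)$.

(3) Return $\mathbf U=(U_\ell)$.

For every leaf $\ell$ with parent $v$, the value $U_\ell$ is $\psi_v$ of the first input point of $\ell$. Counted from the start of $v$, the course of the algorithm in the subtree of $v$ is a function of the point set $\Pi_v$ and of $\Xi_v$. Here $\Xi_v$ collects the variables used for scattering at $v$ and all auxiliary variables of the nodes strictly below $v$. In particular, this course does not depend on how $\Pi_v$ is divided into clusters.

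**Theorem 3.5**

Algorithm 3.4 stops almost surely and returns $\mathbf U\sim C$. Moreover, after extending the inputs as in Lemma 3.3, the following holds for every internal node $v$.

(1) The process $\Pi_v$ is directed by some $V_v$. Together with $V_v$, the weights $p$, and its clusters, it is independent of $\Xi_v$.

(2) Given $V_v$ and the $U_\ell$ of all leaves not below $v$, the inputs of $v^+$ and $v^-$ and the extended discarded piece at $v$ are independent Poisson processes of rate $V_v$.

**Proof**

We prove the following claim by induction from the bottom up. If the subtree of $v$ is run on a Poisson process $\Pi_v$ of rate $\lambda$, independent of $\Xi_v$, then it finishes almost surely and

$$\mathbb P(U_\ell\le u_\ell\text{ for all leaves $\ell$ below }v)=\exp\big(-\lambda\psi_v^{-1}(C_v(\mathbf u))\big).\tag{4}$$

In each round, given the earlier rounds, the interval $(T_v,T_v']$ carries a Poisson process of rate $\lambda$, whether or not its points are scattered anew. Omitting the scattering at $v$ therefore does not change the joint distribution of the pieces and of everything below $v$. We omit it.

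Let $\mathcal F_t$ be generated by $\Pi_v\cap(0,t]$ and the auxiliary variables of the nodes strictly below $v$. Color each time as heavy, light, discarded, or never read. By causality, the requests of a round are $\mathcal F_{T_v}$-measurable. All pieces are thus left-open intervals between stopping times, so the coloring is predictable. By Lemma 3.3, the two extended inputs and the extended discarded piece are independent Poisson processes of rate $\lambda$, independent of $\mathcal F_0$.

The light child is started after finitely many rounds, since otherwise its input would have infinite length and no point. By causality, the subtree of each child $w$ behaves as if it were run alone on its extended input. Hence the outputs of the two subtrees are independent.

If $w$ is a leaf, then $\mathbb P(U_w\le u_w)=\exp(-\lambda\psi_v^{-1}(u_w))$. If $w$ is internal, Lemma 3.1 (1) and the induction hypothesis show that its subtree finishes and contributes the factor

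$$\mathbb E\big[e^{-V_w\psi_w^{-1}(C_w(\mathbf u))}\big]=e^{-\lambda g_w(\psi_w^{-1}(C_w(\mathbf u)))}=e^{-\lambda\psi_v^{-1}(C_w(\mathbf u))}.$$

By (1), the product of the two factors is (4). At the root, Lemma 3.1 (2) now gives $\mathbb P(\mathbf U\le\mathbf u)=\mathbb E[\exp(-V_o\psi_o^{-1}(C(\mathbf u)))]=C(\mathbf u)$.

Parts (1) and (2) follow from the top down. Suppose that, given $V_v$ and the outputs outside the subtree of $v$, the process $\Pi_v$ is Poisson with rate $V_v$, and that $\Xi_v$ is independent of all of these. This holds at the root. The coloring argument then gives Part (2) for $v$. It also shows that, given $V_v$, the input of a child $w$, the auxiliary variables at and below $w$, and the outputs outside the subtree of $w$ are independent. If $w$ is internal, Lemma 3.1 (1) yields Part (1) and the supposition for $w$. □

Let $R$ be the number of rounds, let $D_v$ be the number of points discarded at $v$, and put $M=d+\sum_vD_v$. At the end of the algorithm, let $N_v=|\Pi_v\cap(0,T_v]|$, and let $B_v$ be the number of these points that are not the first of their cluster.

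**Lemma 3.6**

(1) $\mathbb E[R]\le8\log_2d$ and $\mathbb E[M^2]\le16d^2$.

(2) $2\le N_v\le M$ for every internal node $v$, and $\sum_vB_v=M-1$. The pieces cut off for light children contain at most $M(1+\log_2d)$ points in total.

**Proof**

The first input points of $v^+$ and $v^-$ are $\tau_v$ and $X_v$. By Theorem 3.5 (2), $Y_v:=X_v/\tau_v$ is independent of the outputs outside the subtree of $v$, and $1/(1+Y_v)\sim U(0,1)$. Hence $\mathbb E[(1+Y_v)^{1/2}]=2$.

In its first $r$ rounds, the search at $v$ requests the total length $2^{r-1}\tau_v$. Its duration $\rho_v$ therefore satisfies $2^{\rho_v}\le4(1+Y_v)$.

Fix a leaf, and let $v_1,\dots,v_r$, $r\le\log_2d$, be the nodes at which the path from the root to this leaf turns to a light child. The leaf is started in round $\sum_i\rho_{v_i}$. For $j<r$, the variable $Y_{v_j}$ is a function of $U_{\ell(v_j)}$ and $U_{\ell(v_{j+1})}$. If $j\le i-2$, neither of these leaves is below $v_i$. So the $Y_{v_i}$ with odd index are independent, and so are those with even index. By the Cauchy-Schwarz inequality,

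$$\mathbb E\big[2^{\sum_i\rho_{v_i}/4}\big]\le2^{r/2}\,\mathbb E\Big[\prod_i(1+Y_{v_i})^{1/4}\Big]\le2^{r}\le d.$$

Summing over the leaves gives $\mathbb E[2^{R/4}]\le d^2$. Jensen's inequality yields the bound on $\mathbb E[R]$.

The piece discarded at $v$ has length at most $\tau_v+X_v$. By Theorem 3.5 (2), $D_v$ is dominated by a Poisson variable with a $\Gamma(2,1)$ distributed mean, so $\mathbb E[D_v^2]\le8$. Minkowski's inequality completes Part (1).

For Part (2), let $A_w$ be the number of input points kept by $w$. It equals one for the root and for the leaves. For every internal node,

$$A_v+B_v=N_v=A_{v^+}+A_{v^-}+D_v.$$

This gives $N_v\ge2$ and, by summation, $\sum_vB_v=M-1$. By induction, $A_v\le N_v\le M_v$, where $M_v\le M$ counts the leaves and discarded points in the subtree of $v$. Each leaf or discarded point lies in the subtrees of at most $\log_2d$ light children. Hence $\sum_v(A_{v^-}+D_v)\le M\log_2d+M$. □

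### 3.3 Counting points instead of generating them

For a fully-nested copula, $\sum_vN_v$ can be of order $d^2$, so the points must not be handled one by one. By Lemma 3.6, however, only $\mathcal O(d)$ of them are expected to share their cluster with another point. We therefore treat the clusters of size one in bulk. Larger clusters are advanced ahead of time, so that they need not be visited in every round.

Each started internal node stores $T=T_v$ and

- a *horizon* $H\ge T$,
- the number $m$ of clusters of size one at time $T$,
- a list $L$ of the sizes *at time $H$* of those clusters whose size at time $T$ is at least two,
- the number $q$ of points of the listed clusters in $(T,H]$.

At its start, $H=T$, $m=1$, $q=0$, and $L$ is empty. The following algorithm carries out Step (2.2) of Algorithm 3.4 at a node $v$ with $T'=T_v'>T$ that has just received $n$ input points. At the root, $n=0$. If $T'=T$, nothing has to be done.

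**Algorithm 3.7 (Node update)**

(1) If $T'\le H$, put $t=T$ and $n'=0$. Otherwise, put $t=H$ and $n'=q$, set $H=2T'$, replace every $k\in L$ by a draw $K\sim P_k(t,H)$, and let $q$ be the sum of the increments $K-k$.

(2) Sample $b\sim\mathrm{Bin}(q,(T'-t)/(H-t))$, add it to $n'$, and subtract it from $q$.

(3) Draw $m$ sizes from $P_1(T,T')$ and $n$ sizes from $P_0(T,T')$. Add their sum minus $m$ to $n'$. Then let $m$ be the number of these sizes that equal one.

(4) For each size $k\ge2$ from Step (3), draw $K\sim P_k(T',H)$, with $K=k$ if $T'=H$. Append $K$ to $L$ and add $K-k$ to $q$.

(5) Give $n^-\sim\mathrm{Bin}(n',\delta_{v^-}/(T'-T))$ points to $v^-$ and $n'-n^-$ points to $v^+$. If $y$ is needed, put $y=\delta_{v^-}(1-W^{1/n^-})$ with $W\sim U(0,1)$. Continue as in Step (2.2).

**Lemma 3.8**

When Algorithm 3.4 is run with these updates, the sizes, counts, and outputs that are drawn have the same joint distribution as the corresponding quantities of the cluster processes in Section 3.2.

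**Proof**

Reveal the quantities of the cluster processes in the order in which the algorithm draws them. We claim that before each update, given everything revealed, the following objects are independent and distributed as stated. At every node, the $m$ clusters have type $(1,T)$, a cluster listed with size $k$ has type $(k,H)$, and the $q$ points are i.i.d. uniform on $(T,H]$. Input points that have been received but not yet processed are i.i.d. uniform on their piece.

A newly started node satisfies the claim, and the requests are functions of revealed quantities. By Lemma 3.2, Steps (1), (3), and (4) use the correct conditional distributions. They produce clusters of the stated types whose new points are independent and uniform. Step (2) counts how many of $q$ uniform points on $(t,H]$ lie in $(t,T']$. The others are i.i.d. uniform on $(T',H]$, as are those added in Step (4).

Thus $n'$ is the number of points of $\Pi_v$ in $(T,T']$. Step (5) concerns only the freshly scattered points. It uses their correct distribution and leaves those handed to started children i.i.d. uniform. The claim is therefore preserved. □

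The distributions (3) involve derivatives of $g$. The next lemma samples them exactly from values of $g$.

**Lemma 3.9**

Let $0<t<t'$, $k\in\mathbb N_0$ with $Z_k>0$, and $m\in\mathbb N$. Among $m$ i.i.d. draws $K_1,\dots,K_m$ from $P_k(t,t')$, the values that are at least two can be generated exactly in

$$\mathcal O\Big(1+\sum_jK_j\log K_j\Big)+\zeta$$

operations, where $\zeta\ge0$ and $\mathbb E[\zeta]=\mathcal O(1)$.

**Proof**

Let $G_i$ be the mass of $\{0,\dots,i\}$ under $P_k(t,t')$. We first show that, for any $n\ge\max\{k,2\}$ and $\varepsilon\in(0,1)$, the numbers $G_0,\dots,G_n$ can be computed up to an error $\varepsilon$ in $\mathcal O(n\log n)$ operations. For $s,h>0$ and $i\ge1$, Equation (2) gives

$$\hat\phi_i(s):=\frac1{h^i}\sum_{j=0}^i(-1)^{j+1}\binom ijg(s+jh)=\int x^{i-1}e^{-sx}\theta(hx)^i\,\mu(dx),$$

where $\theta(y)=(1-e^{-y})/y$ and $\theta(0)=1$. We have $0\le1-\theta(y)^i\le iy/2$ and $y^{i+1}e^{-y}/(i+1)!\le1-e^{-y}$. Hence

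$$0\le\phi_i(s)-\hat\phi_i(s)\le\frac{ih}2\,\phi_{i+1}(s)\le h\,\frac{i\,(i+1)!\,g(s)}{2s^{i+1}}.\tag{5}$$

A positive lower bound $z$ for $Z_k$ is available: take $Z_0$ itself if $k=0$, and $\hat\phi_k(t)$ with $h=t$ otherwise. The last bound in (5) is an explicit multiple of $h$. In $\mathcal O(n)$ operations we can therefore find an $h$ for which replacing $\phi$ by $\hat\phi$ lowers both $Z_k$ and the sum $Z_kG_n$ of the unnormalized masses in (3) by at most $\varepsilon z/2$. The resulting quotients $\hat G_i$, $i\le n$, satisfy $|\hat G_i-G_i|\le\varepsilon$.

The numbers $h^i\hat\phi_i(t')/i!$ form the convolution of the sequences $(-1)^{j+1}g(t'+jh)/j!$ and $1/j!$. The fast Fourier transform computes them in $\mathcal O(n\log n)$ operations. The required roots of unity are obtained by square roots.

To find $K=\min\{i:W\le G_i\}$ for $W\sim U(0,1)$, start with $n=\max\{k,2\}$ and double $n$ repeatedly, using $\varepsilon=1/(mn^4)$. Stop as soon as $\hat G_{i-1}+\varepsilon<W<\hat G_i-\varepsilon$ for some $1\le i\le n$. This certifies $K=i$.

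The stages up to the first one with $n\ge K$ cost $\mathcal O(1+K\log K)$. A stage with $n\ge K$ fails only if $W$ is within $2\varepsilon$ of one of $G_0,\dots,G_n$, which has probability at most $4\varepsilon(n+1)$. The further stages thus have expected cost at most

$$\sum_n\frac{4(n+1)}{mn^4}\,\mathcal O(n\log n)=\mathcal O(1/m).$$

Finally, generate $m$ uniform variates in decreasing order, at constant cost each, and stop at the first that yields $K=1$. All remaining ones yield $K=1$ as well. Let $\zeta$ be the cost of the further stages summed over all $m$ variates, whether processed or not. Then $\mathbb E[\zeta]=\mathcal O(1)$. □

It remains to show that looking ahead to the horizon wastes little. Let $\kappa_v$ be the sum of $K\log K$ over all sizes $K$ drawn at $v$ in Steps (1), (3), and (4) during the whole run.

**Lemma 3.10**

For every internal node $v$, $\mathbb E[\kappa_v]=\mathcal O\big(1+\mathbb E[B_v\log(8M)]\big)$.

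**Proof**

By Lemma 3.8, we may work with the extended process $\Pi_v$ of Theorem 3.5. Write $V=V_v$, $N=N_v$, and $\nu(t)=|\Pi_v\cap(0,t]|$, and let $T$ be the final value of $T_v$. Let $Q_n$ be the number of points among the first $n$ that share their cluster with another one of the first $n$. Then $Q_N\le2B_v$.

Let $H_1<H_2<\cdots$ be the horizons set in Step (1), and put $n_i=\nu(H_i)$. They satisfy $H_1>2\tau_v$, $H_{i+1}>2H_i$, and $H_i\le2T$. While the horizon is $H_i$, a cluster gives rise to at most two drawn sizes larger than one, and neither exceeds its size at time $H_i$. Therefore

$$\kappa_v\le2\sum_iQ_{n_i}\log n_i.\tag{6}$$

Let $\mathcal G$ be generated by $V$, $p$, the point set $\Pi_v$, and $\Xi_v$. The variables $T$, $N$, $H_i$, and $n_i$ are $\mathcal G$-measurable. By Theorem 3.5 (1),

$$\mathbb E[Q_n\mid\mathcal G]=\beta(n):=n\sum_jp_j\big(1-(1-p_j)^{n-1}\big).$$

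The ratio $\beta(n)/n$ is nondecreasing. By concavity of $r\mapsto1-(1-p_j)^r$, the ratio $\beta(n)/(n(n-1))$ is nonincreasing for $n\ge2$. Since $N\ge2$, it follows that $\beta(8N)\le120\beta(N)$.

Put $\sigma=\sup\{t:\nu(t)\notin[Vt/2,2Vt]\}$, so that $\sigma\ge\tau_v$. If $H_i>2\sigma$, then $T>\sigma$, and thus $n_i\le2VH_i\le4NH_i/T$. These $n_i$ are at most $8N$, and their sum is at most $16N$. Consequently,

$$\sum_{i:\,H_i>2\sigma}\beta(n_i)\log n_i\le2\beta(8N)\log(8N)\le240\,\beta(N)\log(8N).$$

Here $\mathbb E[\beta(N)\log(8N)]=\mathbb E[Q_N\log(8N)]\le2\,\mathbb E[B_v\log(8M)]$.

There are at most $\log_2(2\sigma/\tau_v)$ other indices, and each has $Q_{n_i}\log n_i\le\nu(2\sigma)^2\le(4V\sigma)^2$. By scaling, $(V\sigma,V\tau_v)$ has a fixed distribution. The variable $V\sigma$ has an exponential tail by Chernoff's bound, and $V\tau_v\sim\mathrm{Exp}(1)$. These indices therefore contribute $\mathcal O(1)$ to the mean of (6). □

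**Theorem 3.11**

There is an absolute constant $c$ with the following property. Let $C$ be any nested Archimedean copula of dimension $d\ge2$ whose generators are in $\Psi_\infty$ and satisfy the sufficient nesting condition. Then Algorithm 3.4, with the updates of Algorithm 3.7 and the draws of Lemma 3.9, returns $\mathbf U\sim C$ exactly. It accesses $C$ only through its tree and the values of the $\psi_v$ and $\psi_v^{-1}$, and its expected number of operations is at most $c\,d\log d$.

**Proof**

Exactness follows from Theorem 3.5 and Lemmas 3.8 and 3.9. For the cost, note that a binomial variate with value $b$ takes $\mathcal O(1+b)$ operations if uniform order statistics are generated in increasing order. The cost splits as follows.

- The preparation and all starts take $\mathcal O(d)$ operations.
- Apart from the terms below, every round takes $\mathcal O(d)$ operations.
- The drawn sizes larger than one at $v$ take $\mathcal O(\kappa_v)$ operations, apart from the terms $\zeta$. The values $b$ of Step (2) also sum to $\mathcal O(\kappa_v)$.
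- The values $n^-$ of Step (5) sum to at most $M(1+\log_2d)$ by Lemma 3.6.
- Lemma 3.9 is called $\mathcal O(dR+\sum_v\kappa_v)$ times, and each term $\zeta$ has conditional mean $\mathcal O(1)$ given the past.

The expected total is thus

$$\mathcal O\Big(d+d\,\mathbb E[R]+\mathbb E[M]\log d+\sum_v\mathbb E[\kappa_v]\Big).$$

By Lemmas 3.10 and 3.6 (2), the last sum is $\mathcal O(d+\mathbb E[M\log(8M)])$. Since $M\log(8M)\le M\log(8d)+M^2/d$, Lemma 3.6 (1) completes the proof. □

### 3.4 No general algorithm for the frailties

For an infinitely divisible $F$ with $\psi=\mathcal{LS}[F]$, write $F^{*\alpha}=\mathcal{LS}^{-1}[\psi^\alpha]$. We construct distributions that an algorithm cannot tell apart, although their powers are nearly mutually singular.

Let $c_k=2^{-k^2}$. For $a\in\prod_{k\ge1}(k,k+1)$ and $b\ge0$, let $F_{a,b}$ be the distribution of $b+\sum_kc_kN_k$, with independent $N_k\sim\mathrm{Poi}(a_k)$. It is infinitely divisible and concentrated on $(0,\infty)$. Its transform is $\exp(-f_{a,b})$, where

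$$f_{a,b}(t)=bt+\sum_ka_k(1-e^{-c_kt}).$$

An evaluation of $\psi$ or $\psi^{-1}$ is a *query* that reveals a point $(t,z)$ of the graph of $f_{a,b}$. A direct query prescribes $t$ and has the answer $z$. An inverse query prescribes $z$ and has the answer $t$. We may assume that no query asks for the origin or for a point that is already known.

**Lemma 3.12**

Fix $n$, the tail $(a_k)_{k>n}$, and a measurable rule that makes $n$ queries, each as a function of the earlier answers. Suppose that $(a_1,\dots,a_n)$ is random with a Lebesgue density $\pi$. As $b\downarrow0$, the distribution of the answers under $f_{a,b}$ converges in total variation to that under $f_{a,0}$.

**Proof**

Measurable maps do not increase total variation distances. By approximation in $L^1$, we may therefore assume that $\pi$ is continuous with compact support in $\prod_{k\le n}(k,k+1)$.

A vector $y$ of answers determines the revealed points $(t_i,z_i)$ and the set $I$ of inverse queries. The $t_i$ are positive and distinct. The matrices $\mathbf G_i=(1-e^{-c_kt_j})_{j,k\le i}$ are invertible, since a nontrivial combination of $1,e^{-c_1t},\dots,e^{-c_it}$ has at most $i$ real zeros and so cannot vanish at $0,t_1,\dots,t_i$. Hence the equations $f_{a,b}(t_i)=z_i$ determine $(a_1,\dots,a_n)=a_b(y)$, which is affine in $b$.

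Replace the coordinates $a_1,\dots,a_n$ by $y_1,\dots,y_n$ one at a time. In step $i$, hold $y_1,\dots,y_{i-1}$ and $a_{i+1},\dots,a_n$ fixed. The first $i$ queries are then fixed, $a_1,\dots,a_{i-1}$ are affine functions of $a_i$, and $a_i$ ranges over an interval.

For a direct query, the derivative of $a_i\mapsto y_i$ is the Schur complement $\det\mathbf G_i/\det\mathbf G_{i-1}$, where $\det\mathbf G_0=1$. For an inverse query, it is this number divided by $-f_{a,b}'(t_i)$. In both cases it is continuous and nonzero. One-dimensional substitution and Fubini's Theorem show that the answers have the density

$$p_b(y)=\pi(a_b(y))\,\frac{\prod_{i\in I}f'_{a_b(y),b}(t_i)}{|\det\mathbf G_n|}.$$

This tends to $p_0(y)$ wherever $p_0(y)>0$, so $\int(p_0-p_b)^+\,dy\to0$ by dominated convergence. □

**Theorem 3.13**

Let $\alpha>0$. Consider an algorithm that may use uniform variates, arbitrary Borel measurable operations, exact values of $\psi=\mathcal{LS}[F]$ and $\psi^{-1}$ at real arguments, and independent draws from $F$. Suppose that it stops almost surely for every infinitely divisible $F$ on $(0,\infty)$, and let $\mathcal A(F)$ be the distribution of its output.

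(1) If $\alpha\notin\mathbb N$, then $\sup_Fd_{TV}(\mathcal A(F),F^{*\alpha})=1$, where the supremum is over all such $F$.

(2) If the algorithm does not draw from $F$, the same holds for every $\alpha>0$.

**Proof**

Put $\eta=1$ in Part (1) and $\eta=1/(2\alpha)$ in Part (2), so that $\alpha\eta\notin\mathbb Z$. Let $b_j=\eta c_j$. Choose the $a_k$ independently and uniformly from $(k,k+1)$, and let $\bar{\mathcal A}_b$ be the average of $\mathcal A(F_{a,b})$ over $a$. We first show that

$$d_{TV}(\bar{\mathcal A}_{b_j},\bar{\mathcal A}_0)\to0\quad\text{as }j\to\infty.\tag{7}$$

Given $\varepsilon>0$, choose $n$ such that, for $b=0$ and random $a$, the algorithm stops after at most $n$ draws and $n$ queries with probability at least $1-\varepsilon$. Call its uniform variates, first $n$ draws, and first $n$ answers the *transcript*, adding dummy draws and queries if necessary.

For $N\sim\mathrm{Poi}(a_j)$, the total variation distance between $N$ and $N+1$ is $\mathbb E|N/a_j-1|/2\le j^{-1/2}$. In Part (1), we may thus replace the $n$ draws from $F_{a,b_j}$ by draws from $F_{a,0}$ at a cost of at most $nj^{-1/2}$. After this, the experiments for $b=b_j$ and $b=0$ differ only in how the queries are answered.

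Condition on the uniform variates, the draws, and $(a_k)_{k>n}$. The distributions $F_{a,0}$ with a common tail of $a$ are mutually absolutely continuous, because those of the underlying sequences $(N_k)$ are. By Bayes' formula, $(a_1,\dots,a_n)$ still has a density. Lemma 3.12 and dominated convergence show that the transcripts converge in total variation. The transcript determines whether the algorithm stops within the two limits and, if so, its output. The upper limit in (7) is therefore at most $\varepsilon$, which proves (7).

Now let $X\sim F_{a,b_j}^{*\alpha}$, so that $X=\alpha\eta c_j+\sum_kc_kN_k'$ with $N_k'\sim\mathrm{Poi}(\alpha a_k)$. Since $c_k/c_i$ is an integer for $k\le i$,

$$X/c_i\equiv\alpha\eta c_j/c_i+R_i\pmod 1,$$

where $R_i\ge0$ and $\mathbb E[R_i]\le\alpha\sum_{k>i}(k+1)2^{i^2-k^2}\to0$ as $i\to\infty$. The first term equals $\alpha\eta$ for $i=j$ and is at most $\alpha\eta4^{-i}$ for $i<j$.

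Fix $r\in\mathbb N$. For $m<j\le m+r$, let $E_{m,j}$ be the set of all $x$ for which $j$ is the first index $i>m$ with $\mathrm{dist}(x/c_i,\mathbb Z)\ge\mathrm{dist}(\alpha\eta,\mathbb Z)/2$. By Markov's inequality, $F^{*\alpha}_{a,b_j}(E_{m,j})\to1$ as $m\to\infty$, uniformly in $a$ and $j$.

For each $m$, these $r$ sets are disjoint, so $\bar{\mathcal A}_0(E_{m,j})\le1/r$ for some $j=j(m)$. By (7), $\bar{\mathcal A}_{b_j}(E_{m,j})\le1/r+o(1)$. The average over $a$ of $d_{TV}(\mathcal A(F_{a,b_j}),F_{a,b_j}^{*\alpha})$ is thus at least $1-1/r-o(1)$. As $r$ is arbitrary, the result follows. □

**Remark 3.14**

For $\alpha\in\mathbb N$, one simply adds $\alpha$ draws from $F$, so the restriction in Part (1) is sharp. Part (2) with $\alpha=1$ shows that already Step (1) of Algorithm 2.1 has no general exact implementation in the model of Theorem 3.11. The theorem excludes neither algorithms for special families nor approximations in the weak topology.

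## 4 Examples

### 4.1 The families of Clayton, Gumbel, and Joe

Let a parent and a child have parameters $\vartheta_0<\vartheta_1$, and put $\gamma=\vartheta_0/\vartheta_1$. Then $g(t)=(h+t)^\gamma-h^\gamma$, with $h=1$ for Clayton's and $h=0$ for Gumbel's family. With $z=(t'-t)/(h+t')$, the masses (3) are

$$\binom\gamma i\frac{(-1)^{i-1}z^i}{1-(1-z)^\gamma}\quad(k=0),\qquad\frac{\Gamma(i-\gamma)}{\Gamma(k-\gamma)\,(i-k)!}\,z^{i-k}(1-z)^{k-\gamma}\quad(k\ge1).$$

Clusters thus grow by negative binomial increments, and no Stable distribution occurs.

For Joe's family, $g(t)=-\log(1-(1-e^{-t})^\gamma)$. The algorithm of Hofert (2009, Theorem 3.2) adds $V_o$ summands, and $\mathbb E[V_o]=\infty$ for $\vartheta_0>1$. Theorem 3.11 gives the expected cost $\mathcal O(d\log d)$ over the whole parameter range and for any number of levels.

### 4.2 Randomized generator parameters

Let $\psi_0\in\Psi_\infty$, and let $\psi\in\Psi_\infty$ be the transform of an infinitely divisible distribution. Hofert (2009, Section 3.3) nests $\psi_1=\psi_0(-\log\psi)$ below $\psi_0$, so that the inner frailty has the conditional transform $\psi^{V_o}$. For $\psi_0(t)=e^{-\alpha t}$ with $\alpha\notin\mathbb N$, Theorem 3.13 shows that no algorithm generates this frailty for all $\psi$, even with a sampler for $\mathcal{LS}^{-1}[\psi]$. Theorem 3.11 nevertheless samples every copula of this form, from values of $\psi_0$, $\psi$, and their inverses.

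### 4.3 A word concerning arithmetic

Theorem 3.11 counts exact real operations. It makes no statement about bit complexity, and we report no timings. The finite differences in Lemma 3.9 involve heavy cancellation and would require extended precision. They serve only to evaluate the nonnegative masses (3). If the derivatives of the one-place functions $g_v$ are available, as in the first example, they can be used instead.

## 5 Conclusion

Every nested Archimedean copula with completely monotone generators satisfying the sufficient nesting condition can be sampled exactly from values of its generators and their inverses. The expected cost is $\mathcal O(d\log d)$ real operations, uniformly over all families, parameters, and trees. No algorithm with the same information can generate the frailties in this generality.

Two questions remain open. We do not know whether the factor $\log d$ can be removed. It would also be useful to bound the working precision needed for the common families.
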